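\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\title{Deep limits of neural networks from Birkhoff's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider neural networks whose layers form a stationary sequence. Avelin and Karlsson showed that the Lipschitz constant of such a network has an exponential growth rate, and that a positive rate is realized near a single input. Their proof rests on the ergodic theorems of Kingman and of Gou\"ezel and Karlsson. We give a short proof in which the only ergodic theorem assumed is Birkhoff's. The idea is to apply a covering argument to the defect in the subadditive inequality, which is non-negative and has a small average. This reproves both ergodic theorems at once, in the case of a finite growth rate. We also derive the other deep limits of Avelin and Karlsson, one of which needs a correction.
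\end{abstract}

\section{Introduction}

In this paper we study how strongly a deep network $T_n\cdots T_1$ with random layers can pull two inputs apart. For each depth $n$ there is a pair of inputs which is separated almost as much as the Lipschitz constant allows. This pair changes with $n$, and it might be separated very little at smaller depths. The theorem of \citet[Section 6.3]{AK} says that there are pairs, accumulating at one point, which are separated at the maximal exponential rate at all large depths.

Of the four main results in that paper, this is the one that is given its own proof, and we refer to it as the main theorem. Our aim is to prove it simply, together with the ergodic theory on which it depends.

\subsection{Background}

The logarithm of the Lipschitz constant is subadditive under composition, so the growth rate exists by the theorem of \citet{Ki}. The difficulty is to find depths at which subadditivity is nearly an equality, wherever the network is cut. \citet{KM} found such depths for each fixed error $\eps$. \citet[Theorem 1.1]{GK} found one sequence of depths that serves for all $\eps$. Avelin and Karlsson apply this last result after embedding a space of distance functions into $L^\infty$, and they then analyze a limiting metric functional.

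The proof in \citet[Section 2]{GK} passes to the natural extension and reverses time. Using Kingman's theorem, both almost surely and in $L^1$, it bounds the asymptotic density of bad times in two lemmas, the second of which requires a truncation of rounding errors. A third lemma makes these bounds uniform on a large set, and a final argument returns to the original direction of time.

Another route to statements of this kind is to construct an invariant measure for a skew product. See \citet{KL} for isometries and \citet{Cao} for random systems on compact spaces. For smooth layers this method can be applied to the derivative. It needs a measurable choice of maximizers and weak compactness in a space of random measures.

\subsection{Our contribution}

We replace these constructions by one inequality, Lemma~\ref{lem:count}, which bounds the expected number of bad depths in $\{1,\dots,R\}$. The bound is explicit and holds for every $R$, so bounds at different scales can simply be added. In summary:
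\begin{itemize}
\item The main theorem is Theorem~\ref{thm:main}. Its whole proof is Appendix~\ref{app:main}, which quotes only Birkhoff's theorem and Fekete's lemma.
\item The proof uses no time reversal, truncation, skew product or metric functional, and it does not assume Kingman's theorem. The layers need not be smooth.
\item The other deep limits of \citet{AK} follow in a few lines each. The one on positive models is false in the generality stated in the April 2021 version. We give a counterexample and a corrected statement.
\end{itemize}

Several ingredients are borrowed. Averaging over the final time so that expectations telescope goes back to \citet{Ki}, see also \citet{Li}. The covering is the usual one for maximal inequalities, compare \citet{KW} and \citet{St}. Long blocks, greedy coverings and a geometric sequence of errors all occur in \citet{GK}, and almost maximizing pairs occur in \citet{AK}. The step which we have not seen elsewhere is to run the covering on the non-negative defect and to take expectations immediately.

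\section{Framework and strategy}

Let $(M,\mu)$ be a probability space and let $L:M\to M$ be ergodic and measure preserving, not necessarily invertible. A \emph{stationary sequence} of maps is a sequence of random maps with $T_k(\omega)=T_1(L^{k-1}\omega)$. As usual, all distances formed from these maps are assumed measurable.

We attach a number $a(i,j)$ to the layers $i+1,\dots,j$. A family of integrable random variables $a(i,j)$, $0\le i\le j$, will be called a \emph{subadditive process} if
\[
a(i,i)=0,\qquad a(i+1,j+1)=a(i,j)\circ L,\qquad a(i,k)\le a(i,j)+a(j,k)
\]
for $i\le j\le k$, and if $\gamma:=\inf_{n\ge1}\E\, a(0,n)/n$ is finite.

Suppose that we cut the first $K$ layers off a network of depth $m$. The \emph{defect} of this cut is
\[
a(0,K)+a(K,m)-a(0,m)\ge 0 .
\]
The strategy is as follows:
\begin{enumerate}
\item Average the expected defect over $m$. The sum telescopes, and the average is $o(K)$.
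\item Deduce that for most $m$ the accumulated defect stays small when we cut off one block of $K$ layers after another.
\item For such $m$, compare $a(0,m)-a(n,m)$ with a sum over blocks, to which Birkhoff's theorem applies.
\end{enumerate}

\section{Ergodic theorems}

Let us recall the two classical facts that we use. The lemma of \citet{Fe} says that a real sequence with $c_{m+n}\le c_m+c_n$ satisfies $c_n/n\to\inf_k c_k/k$. The theorem of \citet{Bi} says that if $S$ preserves $\mu$ and $f$ is integrable, then $\frac1n\sum_{j<n}f\circ S^j$ converges a.s.\ to an integrable function with the same mean as $f$. Taking differences gives $f\circ S^n=o(n)$ a.s.

From these we prove the following result in Appendix~\ref{app:main}. Its first assertion is due to \citet{Ki} and its second to \citet{GK}.

\begin{theorem}\label{thm:good}
For every subadditive process there is a number $\lambda\in\R$ such that $a(0,n)/n\to\lambda$ a.s. Moreover, there is a.s.\ an infinite set $G\subset\mathbb N$ with the following property: for every $\eps>0$ there is an $n_0$ such that
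\begin{equation}\label{eq:good}
a(0,m)-a(n,m)\ge(\lambda-\eps)n\qquad\text{whenever } m\in G \text{ and } n_0\le n\le m.
\end{equation}
\end{theorem}

Both $G$ and $n_0$ are random. What matters is that $G$ does not depend on $\eps$, and $n_0$ does not depend on $m$.

The general tool quoted as Theorem 1 in \citet{AK} is a consequence, see Appendix~\ref{app:other}. Given a metric space $(X,d)$ with base point $z_0$, a \emph{metric functional} is an element of the closure, under pointwise convergence, of the functions $h_y=d(\cdot,y)-d(z_0,y)$.

\begin{corollary}[\citealp{GK}]\label{cor:metric}
Let $T_k$ be a stationary sequence of non-expansive maps of $X$ with $\E\, d(z_0,T_1z_0)<\infty$, and let $z_n=T_1\cdots T_nz_0$. Then a.s.\ there is a metric functional $h$ such that $-h(z_n)/n$ and $d(z_0,z_n)/n$ converge to the same deterministic number.
\end{corollary}

\section{Main results}

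We now turn to networks, beginning with the main theorem. The results after it are proved in Appendix~\ref{app:other}.

\subsection{Expansion in the reverse order}

Let $\Omega$ be a compact subset of a normed space, with at least two points. For an injective map $T:\Omega\to\Omega$ put
\[
\Lip(T)=\sup_{x\ne y}\frac{\|Tx-Ty\|}{\|x-y\|},\qquad
c(T)=\sup_{x\ne y}\left|\log\frac{\|Tx-Ty\|}{\|x-y\|}\right|.
\]
Avelin and Karlsson take $\Omega=[-1,1]^N$ and $T(x)=\tanh(Wx+b)$ with $W$ invertible. In their notation $c(T)=D(d_0,T^*d_0)$, so their standing integrability assumption is $\E\,c(T_1)<\infty$.

\begin{theorem}\label{thm:main}
Let $T_k:\Omega\to\Omega$ be a stationary sequence with $\E\,c(T_1)<\infty$. There is a number $\lambda\in\R$ such that a.s.
\[
\lim_{n\to\infty}\Lip(T_n\cdots T_1)^{1/n}=e^\lambda .
\]
Moreover, a.s.\ there are depths $m_i\to\infty$ and points $x_i\ne y_i$ in $\Omega$ such that for every $\eps>0$ there is an $n_0$ with
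\begin{equation}\label{eq:main}
\frac{\|T_n\cdots T_1x_i-T_n\cdots T_1y_i\|}{\|x_i-y_i\|}\ge e^{(\lambda-\eps)n}
\qquad\text{whenever } n_0\le n\le m_i .
\end{equation}
If $\lambda>0$, or if $\Omega$ is convex, the points can be chosen so that $(x_i,y_i)\to(x,x)$ for some $x\in\Omega$.
\end{theorem}

In particular, for each $n\ge n_0$ the inequality holds for all large $i$, which is the statement of \citet{AK}. On the cube their assumption $\lambda>0$ is not needed.

\subsection{Non-expansive layers}

Next let $\R^N$ carry a strictly convex norm. The unitary case of \citet[Section 6.2]{AK} concerns non-expansive layers $T(x)=W^T\sigma(Wx+b)$. Such a layer is non-expansive if $\sigma$ is $1$-Lipschitz and both $W$ and $W^T$ have operator norm at most $1$.\footnote{For the Euclidean norm the bound on $W^T$ follows from the bound on $W$. In general it does not: $W(x,y)=2^{-1/4}(x,x)$ has norm $1$ on $\ell^4$, while $W^TW(x,y)=(\sqrt2\,x,0)$. We therefore state non-expansiveness explicitly.}

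\begin{theorem}\label{thm:unitary}
Let $T_k$ be a stationary sequence of maps of $\R^N$ which are non-expansive for a strictly convex norm, with $\E\|T_10\|<\infty$. Then a.s.\ there is a vector $v$ such that $\frac1nT_1\cdots T_nx_0\to v$ for all $x_0$. The number $\|v\|$ is not random.
\end{theorem}

\subsection{Positive layers}

Let $T_k$ be a stationary sequence of maps of the cone $(0,\infty)^N$ which are order-preserving and subhomogeneous. The latter means that $tT_k(x)\le T_k(tx)$ for $0<t<1$. We assume integrability in the Thompson metric, that is, $\E\|\log T_1(1,\dots,1)\|_\infty<\infty$. Put $x_n=T_1\cdots T_nx_0$. It is asserted in \citet[Section 6.1]{AK} that for some number $\lambda$ and some random coordinate $i_0$,
\begin{equation}\label{eq:positive}
\lim_{n\to\infty}\max_i x_n(i)^{1/n}=\lim_{n\to\infty}x_n(i_0)^{1/n}=e^\lambda .
\end{equation}
This can fail when all coordinates decay. The following example adapts an idea of \citet{GuK}.

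\begin{example}
Let $g(u)=\frac u2+\frac u4\sin\log(1+|u|)$. Then $0\le g'\le1$, so
\[
T(x,y)=\bigl(x/e,\ e^{g(\log x)}\bigr)
\]
is order-preserving and subhomogeneous. It also extends continuously to the closed cone. Take all $T_k=T$ and $x_0=(1,1)$. Then $x_n=(e^{-n},e^{g(1-n)})$, and
\[
\frac1n\log\max_i x_n(i)=-\frac{n-1}{n}\Bigl(\frac12+\frac14\sin\log n\Bigr)
\]
has no limit.
\end{example}

We have instead:

\begin{theorem}\label{thm:positive}
Under the above assumptions the following statements hold a.s.
\begin{enumerate}
\item[(a)] The sequence $\frac1n\max_i|\log x_n(i)|$ has a deterministic limit $\rho$, and for some coordinate $i_0$ the sequence $\frac1n\log x_n(i_0)$ converges to $\rho$ or to $-\rho$.
\item[(b)] There is a number $\lambda\ge0$ with $\max\{1,x_n(1),\dots,x_n(N)\}^{1/n}\to e^\lambda$. If $\lambda>0$, or if some coordinate of $x_n$ stays bounded away from $0$, then \eqref{eq:positive} holds.
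\item[(c)] If $T_k(tx)=tT_k(x)$ for all $t>0$, then \eqref{eq:positive} holds for some number $\lambda\in\R$.
\end{enumerate}
\end{theorem}

Part (b) covers sigmoid layers $\sigma(W_kx+b_k)$ with non-negative weights, since then $x_n\ge\sigma(b_1)$ for $n\ge1$.

\subsection{Distortion of decision functions}

Let $\Omega\subset\R^N$ be compact. For a diffeomorphism $g$ of $\Omega$, let $|J_g|$ be the absolute value of its Jacobian determinant, and put $\kappa(g)=\sup_{x,y}\log\bigl(|J_g(x)|/|J_g(y)|\bigr)$. The result of \citet[Section 6.4]{AK} reads as follows.

\begin{theorem}\label{thm:decision}
Let $f$ be a diffeomorphism of $\Omega$, and let $T_k$ be a stationary sequence of diffeomorphisms of $\Omega$ with $\E\,\kappa(T_1)<\infty$. Then $\frac1n\kappa(f\circ T_n\cdots T_1)$ converges a.s.\ to a deterministic number.
\end{theorem}

\section{Conclusion and outlook}

All the deep limits above come from one fact: cutting a long block off a network loses little on average, and the loss is never negative. The geometry of the layers enters only in the choice of $a(i,j)$ and of a maximizer at each good depth.

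Lemma~\ref{lem:count} holds at finite depth and involves only the numbers $\E\,a(0,n)$. It would be interesting to estimate these for common initializations, since this would give information on the threshold $n_0$ in Theorem~\ref{thm:main}.

\appendix

\section{Proof of the main theorem}\label{app:main}

\subsection{Counting bad depths}

Let $a$ be a subadditive process and put $A_r=\E\,a(0,r)-\gamma r$. Then $A_0=0$ and $A_r\ge0$, and $A_r=o(r)$ by Fekete's lemma. Hence
\[
\eta_K:=\frac1K\max_{r\le K}A_r\to0\qquad\text{as } K\to\infty .
\]
Fix an integer $K\ge1$ and a number $\delta>0$. For $0\le k\le m-K$ consider the defect
\[
\Delta(k,m)=a(k,k+K)+a(k+K,m)-a(k,m)\ge0 .
\]
We call the pair $(k,m)$ \emph{$(K,\delta)$-bad} if there is a $q\ge1$ with $k+qK\le m$ and
\[
\sum_{j=0}^{q-1}\Delta(k+jK,m)>\delta qK .
\]

\begin{lemma}\label{lem:count}
For every $R\ge1$,
\[
\frac1R\sum_{m=1}^R\mu\bigl\{(0,m)\text{ is $(K,\delta)$-bad}\bigr\}\le\frac{\eta_K}{\delta}.
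\]
\end{lemma}

\begin{proof}
We may assume $R\ge K$, since otherwise the left side is zero. Each $k$ for which $(k,R)$ is bad starts a progression $k,k+K,\dots,k+(q-1)K$ in $[0,R-K]$ on which the average of $\Delta(\cdot,R)$ exceeds $\delta K$. Repeatedly select such a progression for the least bad $k$ not yet covered. The selected progressions are disjoint and cover all bad $k$. Since $\Delta\ge0$,
\[
\delta K\cdot\#\{0\le k<R:(k,R)\text{ is bad}\}\le\sum_{k=0}^{R-K}\Delta(k,R).
\]
Now take expectations. On the left, $(k,R)$ is bad with the same probability as $(0,R-k)$, by stationarity. On the right, telescoping and $A_r\ge0$ give
\[
\sum_{r=K}^{R}(A_K+A_{r-K}-A_r)\le(R-K+1)A_K+\sum_{r=1}^{K-1}A_r\le RK\eta_K. \qedhere
\]
\end{proof}

\subsection{Good depths: Proof of Theorem~\ref{thm:good}}

For $s\ge1$ choose $K_s$ with $\eta_{K_s}\le4^{-s}$. Let $E_{t,m}$ be the event that there is no $s>t$ for which $(0,m)$ is $(K_s,2^{-s})$-bad. Summing Lemma~\ref{lem:count} over $s>t$ gives $\frac1R\sum_{m=1}^R\mu(E_{t,m})\ge1-2^{-t}$ for all $R$. Therefore
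\[
\mu\{E_{t,m}\text{ occurs for infinitely many }m\}\ge\limsup_{m\to\infty}\mu(E_{t,m})\ge1-2^{-t}.
\]
So a.s.\ there is a $t$ for which $G=\{m:E_{t,m}\text{ occurs}\}$ is infinite.

For each block length $K$ define the block sums
\[
B(n)=\sum_{j=0}^{q-1}a(jK,(j+1)K)+a(qK,n),\qquad q=\lfloor n/K\rfloor .
\]
By Birkhoff's theorem for $L$ and $L^K$, a.s.\ we have $a(n,n+r)=o(n)$ for every fixed $r$, and $B(n)/n$ has a finite limit $\beta_K$ for every $K$. Fix a sample point at which all of the above holds.

Let $s>t$, $K=K_s$ and $\delta=2^{-s}$. Given $m\in G$ and $n\le m$, round $n$ up to $n'=\min\{K\lceil n/K\rceil,m\}$. Since $n'$ is a multiple of $K$ or equals $m$, the defects telescope. As $(0,m)$ is not bad, we get
\[
B(n')+a(n',m)-a(0,m)=\sum_{0\le j<\lfloor n'/K\rfloor}\Delta(jK,m)\le\delta n' .
\]
Combining this with subadditivity, in particular with $a(n,m)\le a(n,n')+a(n',m)$, we obtain
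\begin{equation}\label{eq:chain}
B(n)\ \ge\ a(0,n)\ \ge\ a(0,m)-a(n,m)\ \ge\ B(n')-\delta n'-a(n,n').
\end{equation}
The left end is $\beta_Kn+o(n)$. The right end is $(\beta_K-\delta)n+o(n)$ uniformly in $m$, because $0\le n'-n<K$.

Since $G$ is infinite, \eqref{eq:chain} applies to every $n$. Thus the upper and lower limits of $a(0,n)/n$ lie in $[\beta_K-\delta,\beta_K]$. As $\delta$ is arbitrarily small, $a(0,n)/n$ has a finite limit $\lambda$. We have $\lambda\le\beta_K$, so the last inequality in \eqref{eq:chain}, for any $s>t$ with $2^{-s}<\eps$, gives \eqref{eq:good}.

Finally, $a(0,n)\le a(0,1)+a(1,n)$ gives $\lambda\le\lambda\circ L$ a.s. The two sides have the same distribution, so they agree a.s., and $\lambda$ is constant by ergodicity. \qed

\subsection{Expanding pairs: Proof of Theorem~\ref{thm:main}}

Write $F_n=T_n\cdots T_1$ and $a(i,j)=\log\Lip(T_j\cdots T_{i+1})$. Lipschitz constants are submultiplicative and $|a(i,j)|\le\sum_{i<k\le j}c(T_k)$, so $a$ is a subadditive process. Theorem~\ref{thm:good} gives the growth rate $\lambda$ and a set $G=\{m_1<m_2<\cdots\}$. Choose $x_i\ne y_i$ with
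\begin{equation}\label{eq:pair}
\|F_{m_i}x_i-F_{m_i}y_i\|\ge\tfrac12e^{a(0,m_i)}\|x_i-y_i\| .
\end{equation}
For $n\le m_i$, the layers $n+1,\dots,m_i$ expand distances by at most $e^{a(n,m_i)}$. Hence
\[
\|F_nx_i-F_ny_i\|\ge\tfrac12e^{a(0,m_i)-a(n,m_i)}\|x_i-y_i\| .
\]
Now \eqref{eq:good} with $\eps/2$ gives \eqref{eq:main}, once $n_0$ is so large that $e^{\eps n_0/2}\ge2$.

If $\lambda>0$, then \eqref{eq:pair} gives $\|x_i-y_i\|\le2e^{-a(0,m_i)}\operatorname{diam}\Omega\to0$. If $\Omega$ is convex, the endpoints of one half of the segment $[x_i,y_i]$ again satisfy \eqref{eq:pair}, by the triangle inequality. By repeated halving we may then assume $\|x_i-y_i\|\le1/i$. In both cases compactness gives a subsequence along which $(x_i,y_i)\to(x,x)$. \qed

\begin{remark}
We did not need the value of $\lambda$ in Theorem~\ref{thm:good}, but it is the usual one, $\lambda=\gamma$. Indeed, $\lambda\le\E\beta_K=\E\,a(0,K)/K$ for every $K$. Fatou's lemma, applied to $\frac1n\bigl(\sum_{k<n}a(k,k+1)-a(0,n)\bigr)\ge0$, gives $\lambda\ge\gamma$.
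\end{remark}

\section{Metric and linear functionals}\label{app:other}

The passage from good depths to functionals is known, see \citet{GK}, and \citet{KN} and \citet{GV} for a single map. We include it so that all proofs are complete.

\subsection{Metric spaces: Proof of Corollary~\ref{cor:metric}}

The process $a(i,j)=d(z_0,T_{i+1}\cdots T_jz_0)\ge0$ is subadditive. By non-expansiveness and Theorem~\ref{thm:good}, for $m\in G$ and $n_0\le n\le m$ we have
\[
a(0,n)\ge-h_{z_m}(z_n)=d(z_0,z_m)-d(z_n,z_m)\ge a(0,m)-a(n,m)\ge(\lambda-\eps)n .
\]
Since $|h_y(z)|\le d(z_0,z)$, Tychonoff's theorem gives a cluster point $h$ of the sequence $(h_{z_m})_{m\in G}$. For every $\eps>0$ it satisfies $a(0,n)\ge-h(z_n)\ge(\lambda-\eps)n$ for all $n\ge n_0$. Hence $-h(z_n)/n\to\lambda$. \qed

\subsection{Vector spaces: Proofs of Theorems~\ref{thm:unitary} and~\ref{thm:positive}}

\begin{proposition}\label{prop:linear}
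Let $C$ be a non-empty compact set of linear functionals on $\R^N$, and let $p(u)=\max_{\ell\in C}\ell(u)$. Let $U_k$ be a stationary sequence of maps of $\R^N$ with $p(U_ku-U_kv)\le p(u-v)$ and $\E\|U_10\|<\infty$. Then there are a number $\lambda$ and a.s.\ an $\ell\in C$ such that, for every $u_0$, the points $u_n=U_1\cdots U_nu_0$ satisfy
\[
\lim_{n\to\infty}p(u_n)/n=\lim_{n\to\infty}\ell(u_n)/n=\lambda .
\]
\end{proposition}

\begin{proof}
Replacing $u_0$ by $0$ changes each $\ell(u_n)$, $\ell\in C$, by at most $\max\{p(u_0),p(-u_0)\}$. So let $u_0=0$ and put $a(i,j)=p(U_{i+1}\cdots U_j0)$. The inequality $p(u+v)\le p(u)+p(v)$ and the hypothesis give subadditivity, and also
\[
-\sum_{i<k\le j}p(-U_k0)\le-p(-U_{i+1}\cdots U_j0)\le a(i,j)\le\sum_{i<k\le j}p(U_k0).
\]
Thus Theorem~\ref{thm:good} applies. For $m\in G$ choose $\ell_m\in C$ with $\ell_m(u_m)=a(0,m)$. For $n_0\le n\le m$,
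\[
a(0,n)\ge\ell_m(u_n)=\ell_m(u_m)-\ell_m(u_m-u_n)\ge a(0,m)-a(n,m)\ge(\lambda-\eps)n .
\]
Any subsequential limit $\ell$ of $(\ell_m)_{m\in G}$ has the required property.
\end{proof}

For Theorem~\ref{thm:unitary}, take $U_k=T_k$ and let $C$ be the dual unit ball, so that $p$ is the norm. The sequence $u_n/n$ is bounded, and each of its limit points $v$ satisfies $\|v\|=\ell(v)=\lambda$. Two limit points $v,v'$ therefore satisfy $\|(v+v')/2\|\ge\lambda$, and strict convexity forces $v=v'$. The limit does not depend on the starting point, because the maps are non-expansive. \qed

\medskip
For Theorem~\ref{thm:positive}, take $U_k=\log\circ\,T_k\circ\exp$, with $\log$ and $\exp$ applied coordinatewise, so that $u_n=\log x_n$. If $c\ge0$ and $u\le v+c$ in every coordinate, then order preservation and subhomogeneity give $U_ku\le U_kv+c$. Let $e_i$ denote the coordinate functionals. Proposition~\ref{prop:linear} then applies with $C=\{\pm e_1,\dots,\pm e_N\}$, which gives (a).

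It also applies with $C=\{0,e_1,\dots,e_N\}$, which gives the limit in (b). If $\lambda>0$, then $\ell\ne0$, and \eqref{eq:positive} follows. If $\lambda=0$, then any coordinate which is bounded away from $0$ serves as $i_0$.

For homogeneous maps the implication above holds for all real $c$. We may then take $C=\{e_1,\dots,e_N\}$, which gives (c). \qed

\subsection{Jacobians: Proof of Theorem~\ref{thm:decision}}

The number $\kappa(g)$ is the oscillation of $\log|J_g|$, so the chain rule gives $|\kappa(g\circ h)-\kappa(h)|\le\kappa(g)$. Hence $a(i,j)=\kappa(T_j\cdots T_{i+1})\ge0$ is a subadditive process, and $\kappa(f\circ T_n\cdots T_1)$ differs from $a(0,n)$ by at most $\kappa(f)<\infty$. Now apply Theorem~\ref{thm:good}. \qed

\end{document}
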